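\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\hU}{\widehat{\mathbf{U}}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
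\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Minimax Rate of Low-Rank Matrix-Variate Logistic Regression at Every Sample Size and Signal Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to universal constants, the minimax risk of estimating a low-rank coefficient matrix in logistic regression with Gaussian covariates. The upper and lower bounds match for all dimensions, ranks, sample sizes and signal strengths, with no logarithmic factors. They cover the regime of linearly separable data, where the rate is new even for vectors. For an $m\times m$ matrix with signal strength $R\ge1$, consistent estimation has sample complexity $m+Rm^{3/4}$ at rank one and $m+Rm^{7/8}$ at rank two. The risk is therefore not governed by the degrees of freedom alone. For a vector in $\R^m$ the sample complexity is $m+Rm^{3/4}$, whereas the maximum likelihood estimator needs order $Rm$ samples to exist.
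\end{abstract}

\section{Introduction}
Logistic regression (LR) relates a binary response to its covariates through a linear log-odds. When the covariates are matrices $\bX_i\in\R^{m_1\times m_2}$, as with images or multichannel recordings, the model reads
\begin{align}
\bbP(y_i=1\,|\,\bX_i)=\Lambda(\ip{\bB}{\bX_i}),\qquad \Lambda(t)=\frac1{1+e^{-t}}. \label{model}
\end{align}
If $\bB$ has rank $r$, it has on the order of $k=r(m_1+m_2)$ free parameters. We ask how well $\bB$ can be estimated from $n$ samples when the covariate entries are independent $\cN(0,\sigma^2)$ variables and $\norm{\bB}_F\le d$. We call $R=\sigma d$ the signal strength.

Taki, Ghassemi, Sarwate and Bajwa \cite{taki21} posed this problem and gave a lower bound of order $k/(n\sigma)$ on the mean squared error (MSE), without an upper bound. Lower bounds proportional to the degrees of freedom were then extended to tensor generalized linear models \cite{taki23}. Guarantees for low-rank logistic estimators appear in, e.g., \cite{huang,cdxy}. These works do not determine how the risk depends on $R$.

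More is known for a coefficient vector in $\R^m$ (with $\sigma=1$). Hsu and Mazumdar \cite{hsu}, building on Kuchelmeister and van de Geer \cite{kvdg}, found the sample complexity of estimating its direction up to logarithmic factors. Chardon, Lerasle and Mourtada \cite{clm}, following Cand\`es and Sur \cite{candes}, showed that for $R\ge1$ the maximum likelihood estimator (MLE) starts to exist at $n\asymp Rm$. Below this threshold the data are linearly separable. The closest result to ours is by Chen and Mazumdar \cite{chen}. They prove that the minimax Euclidean error is of order $\sqrt{Rm/n}+\sqrt{R^3/n}$, and attain it efficiently, under the assumptions $R\ge1$ and $n\gtrsim Rm$.

In this paper we find the minimax rate for every rank, with no assumption on $n$ or $R$. For $R\ge1$ and $n\ge Rk$ it is the low-rank analogue of the rate in \cite{chen}. For smaller $n$ a further term appears. This term can exceed all the others by a power of the dimension, and it is different for rank one and for higher ranks. Our main contribution is to identify it and prove it from both sides.

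\section{Model and Problem Formulation}\label{sec:model}
Scalars, vectors and matrices are written $x$, $\bx$ and $\bX$. The norm $\norm{\cdot}$ is Euclidean or Frobenius, and $\norm{\cdot}_\op$ is the operator norm. We put $x_\pm=\max(\pm x,0)$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive universal constants. Total variation distance is $\TV$. The standard Gaussian measure in any dimension is $\gamma$. Throughout, $g$ is a standard normal variable with density $\phi$, and $\xi$ is an independent variable with distribution function $\Lambda$.

We observe $n$ independent pairs $(\bX_i,y_i)$ from \eqref{model}, with the Gaussian design above and no intercept. Without loss of generality $m_1\ge m_2\ge r\ge1$. The minimax risk is
\begin{align}
\varepsilon^*=\inf_{\widehat\bB}\sup_{\bB\in\cB}\E\norm{\widehat\bB-\bB}^2,\qquad \cB=\{\bB:\mathrm{rank}(\bB)\le r,\ \norm{\bB}\le d\}.
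\end{align}
The set $\cB$ is the closure of the parameter set of \cite{taki21}. The two sets have the same minimax risk, because estimators may be projected onto the ball of radius $d$, and the risk of a bounded estimator is continuous in $\bB$.

In the proofs we rescale so that $\sigma=1$ and $d=R$. The matrix $\bA_i=(2y_i-1)\bX_i$ has density
\begin{align}
2\Lambda(\ip{\bB}{\bA})\quad\text{with respect to }\gamma, \label{density}
\end{align}
and $y_i$ is a fair bit independent of $\bA_i$. We may therefore take the $\bA_i$ as the observations. By \eqref{density}, even functions of $\bA_i$ have the same law as under $\gamma$.

\section{Minimax Rate for Low-Rank Matrix Logistic Regression}
Besides $n$, $k$ and $R$, the rate involves two quantities:
\begin{align}
\lambda=\frac{Rk}{n},\qquad p=\begin{cases}m_1+m_2,& r=1,\\ m_1m_2,& r\ge2.\end{cases}
\end{align}
Note that $p\ge k/2$. The regime not covered by \cite{chen} for $R\ge1$ is that of large $\lambda$.

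\subsection{Main Result}
\begin{theorem}\label{main}
For all $m_1\ge m_2\ge r\ge1$, all $n\ge1$ and all $\sigma,d>0$,
\begin{align}
\varepsilon^*\asymp d^2\min\{1,\Psi_0+\Psi_1\},
\end{align}
where
\begin{align}
\Psi_0=\frac{k}{nR^2}+\frac{k}{nR}+\frac{k^2}{n^2}+\frac Rn,\qquad
\Psi_1=\min\Bigl\{\frac{p\lambda^4}{k^2},\ \frac{\lambda^8}{k}\Bigr\}.
\end{align}
\end{theorem}

Requiring each term to vanish gives the sample complexity.

\begin{corollary}\label{cor}
Along any sequence of problems with $R\ge1$, we have $\varepsilon^*/d^2\to0$ if and only if
\[
\frac{n}{k+R\min\{k^{1/2}p^{1/4},\,k^{7/8}\}}\to\infty .
\]
\end{corollary}

\subsection{Roadmap for Theorem \ref{main}}
This subsection is informal. The first three terms of $\Psi_0$ are the cost of learning the direction of $\bB$, as in \cite{hsu}. The fourth is the cost of learning the norm when the direction is known, as in \cite{chen}. The term $\Psi_1$ comes from the interaction of the two tasks.

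When $\lambda$ is large, the direction is known only to accuracy $k/n$, and about $k$ samples lie that close to the decision boundary. The error in the direction acts on them like Gaussian noise $\lambda$ times larger than the logistic noise, whose scale $1/\norm{\bB}$ we want. There are two ways to separate these noises. One is to estimate the Gaussian variance by a U-statistic and remove it. This is the debiasing idea of \cite{chen}, related to variance estimation in linear regression \cite{dicker,vg}, and it costs $p\lambda^4/k^2$. The other is to use the fourth cumulant, to which Gaussian noise does not contribute, as in classical errors-in-variables methods \cite{geary}. This costs $\lambda^8/k$.

For the lower bound we compare two mixtures with different norms. We split the data into a smooth part, which does not depend on the norm, and a boundary part, which is a linear regression with fewer samples than unknowns. Each boundary margin can then be moved separately by moving the unknown direction. Integration by parts along these motions, in the spirit of Malliavin representations of the score \cite{gobet}, gains a factor $\lambda^{-2}$. It gains $\lambda^{-4}$ if extra Gaussian noise equalizes the two variances. When $r\ge2$, a random rank-one component can supply this noise. Disguising a random signal as noise is familiar from linear regression \cite{itv,vg}; here we justify it by hypercontractivity.

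\section{Proof of Main Result}
The proof rests on five lemmas, which are proved in the Appendix. Let
\[
r'=\max(1,r-1),\qquad K=r'm_1-1,\qquad \tau=\frac{K}{100n},
\]
so that $k/4-1\le K\le k$. We write a matrix as a triple $(z,\bx,\bY)$. Here $z$ is its $(1,1)$ entry, $\bx\in\R^K$ lists the other entries of the first $r'$ columns, and $\bY$ is the block of remaining columns.

The first lemma uses the methods of Le Cam and Fano. Its terms correspond to the vector bounds of \cite{hsu,chen}, and it removes a logarithmic loss in \cite{hsu}.

\begin{lemma}\label{basic}
$\varepsilon^*\gtrsim R^2\min\{1,\Psi_0\}$.
\end{lemma}

For the term $\Psi_1$ we use the random coefficient
\begin{align}
\bB=a^{-1}(1,\bw,\rho\bH),\qquad \bw\sim\cN(\mathbf 0,\tau^2\mathbf I_K/K),\qquad \bH=\mathbf h_1\mathbf h_2^T. \label{prior}
\end{align}
The vectors $\mathbf h_1,\mathbf h_2$ are uniform on the unit spheres of $\R^{m_1}$ and $\R^{m_2-r'}$, and $\bw,\mathbf h_1,\mathbf h_2$ are independent. If $r=1$ the last block is zero, so $\bB$ always has rank at most $r$. Let $P_{a,\rho}$ be the marginal law of a $\mathrm{Poisson}(2n)$ number of observations $\bA_i=(z_i,\bx_i,\bY_i)$ under \eqref{prior}. Let $Q_{a,\rho}$ be the law obtained by replacing the $\bY_i$ with independent standard Gaussian blocks. Note that $Q_{a,0}=P_{a,0}$. Below, $c_*$ is a sufficiently small universal constant.

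\begin{lemma}\label{smooth}
Let $1\le K\le n$, $0<a\le c_*\tau$ and $0<\epsilon\le1/4$. Put $a'=a\sqrt{1+\epsilon}$ and $\rho^2=\pi^2\epsilon a^2/3$. Then
\begin{align}
\TV(Q_{a,0},Q_{a',0})&\lesssim \epsilon\sqrt K\,(a/\tau)^2+e^{-cK}, \label{tv2}\\
\TV(Q_{a,\rho},Q_{a',0})&\lesssim \epsilon\sqrt K\,(a/\tau)^4+e^{-cK}\qquad(r\ge2). \label{tv4}
\end{align}
\end{lemma}

The next lemma shows that the rank-one component cannot be reliably told apart from noise.

\begin{lemma}\label{hidden}
In the setting of Lemma \ref{smooth}, let $r\ge2$, $a\ge\tau/K$ and $p'=m_1(m_2-r+1)$. If $1+K\rho^2/\tau^2\le c_*\sqrt{p'}$, then $\TV(P_{a,\rho},Q_{a,\rho})\le1/4$.
\end{lemma}

For the upper bound, write $\bB=b\bU$ with $\norm{\bU}=1$ and $0<b\le R$. We estimate $\bU$ by the rank-constrained version of the ReLU risk minimizer of \cite{hsu}:
\begin{align}
\hU\in\mathop{\mathrm{arg\,min}}_{\mathrm{rank}(\bV)\le r,\ \norm{\bV}=1}\ \sum_{i=1}^n\ip{\bA_i}{\bV}_-,\qquad \vartheta=\norm{\hU-\bU}. \label{relu}
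\end{align}

\begin{lemma}\label{direction}
Let $\delta_0=(b^{-1}+b^{-1/2})\sqrt{k/n}+k/n$. Then $\E\vartheta^j\lesssim\delta_0^j$ for $1\le j\le7$. In particular, $b^2\E\vartheta^2\lesssim R^2\Psi_0$.
\end{lemma}

\begin{lemma}\label{normest}
Let $n\ge\max(k,R)$. There is a bounded estimator $\hat b$, computed from $\hU$ and $n$ further observations, such that $\E(\hat b-b)^2\lesssim R^2(\Psi_0+\Psi_1)$ for every nonzero $\bB\in\cB$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
\emph{Upper bound.} If $\Psi_0\ge1/9$, the zero estimator suffices. Otherwise $\lfloor n/2\rfloor\ge n/3\ge\max(k,R)$. Apply Lemmas \ref{direction} and \ref{normest} to two subsamples of size $\lfloor n/2\rfloor$, which changes the rates by a bounded factor. Then use $\norm{\hat b\hU-\bB}\le|\hat b-b|+b\vartheta$. The case $\bB=\mathbf 0$ follows by continuity.

\emph{Lower bound.} By Lemma \ref{basic} we may assume $\Psi_0\le1$, so that $n\ge\max(k,R)$ and $\lambda\le\min(k,R)$. Since $\Psi_1\le\lambda^7R/n$, we may also assume that $\lambda$ exceeds a large constant. Then so do $k$, $R$ and $n$. Put $a=2/R$. We have $K\asymp k$, $\tau/a\asymp\lambda$ and $\tau/a\le K$, so Lemma \ref{smooth} applies.

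If $p\le2k$, take $\epsilon=c\min\{1,\lambda^2/\sqrt k\}$ with $c$ small. By \eqref{tv2}, $\TV(P_{a,0},P_{a',0})\le1/2$.

If $p>2k$, then $r\ge2$ and $m_2>2r$, so $p'\ge p/2>k$. Take
\[
\epsilon=c\min\{1,\ \lambda^4/\sqrt k,\ \lambda^2\sqrt p/k\}.
\]
Since $K\rho^2/\tau^2\asymp\epsilon k/\lambda^2$, Lemma \ref{hidden} applies. Together with \eqref{tv4}, it gives $\TV(P_{a,\rho},P_{a',0})\le1/2$.

In both cases $\epsilon^2\gtrsim\min\{1,\Psi_1\}$, and the $(1,1)$ entries under the two priors are constants that differ by at least $R\epsilon/8$. Apply any estimator to the first $n$ observations, with an arbitrary output if there are fewer. Under one of the priors it misses this entry by at least $R\epsilon/16$ with probability at least $1/4$. There are fewer than $n$ observations with probability at most $2/n$. Also $\bB\in\cB$ whenever $\norm{\bw}\le1$, and $\bbP(\norm{\bw}>1)\le\tau^2\le10^{-4}$. Hence for some $\bB\in\cB$ the error is at least $R\epsilon/16$ with probability at least $1/5$. Thus $\varepsilon^*\gtrsim R^2\min\{1,\Psi_1\}$, and Lemma \ref{basic} completes the proof.
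\end{IEEEproof}

\section{Discussion and Conclusion}
Theorem \ref{main} settles the order of the risk in the problem of \cite{taki21}. Subject to the unavoidable cap $d^2$, the second term of $\Psi_0$ alone gives $dk/(n\sigma)$. This improves the order of the bound in \cite{taki21}, whose construction requires $d>\sqrt8$, by a factor $d$. For $R\ge1$ and $n\ge Rk$ the theorem reads $\sigma^2\varepsilon^*\asymp(Rk+R^3)/n$, which extends the rate of \cite{chen} to all ranks.

Below $n\asymp Rk$ that formula can fail. For vectors ($m_2=1$), Corollary \ref{cor} puts the threshold for consistency at $m_1+Rm_1^{3/4}$. So the norm can be estimated from separable data, but only down to this threshold. For matrices, take $m_1=m_2=R=m$ and $n\asymp m^{15/8}$. Then $\Psi_0\asymp m^{-7/8}$ for both $r=1$ and $r=2$. Yet $\varepsilon^*/d^2$ is of order $m^{-1/2}$ for $r=1$ and of order one for $r=2$.

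The result is information-theoretic. Our estimator uses $r$, $\sigma$ and $d$, and we do not claim that \eqref{relu} can be solved in polynomial time. Efficient algorithms, an unknown intercept and tensor coefficients are not treated here.

\section{Appendix}
We use the following bound twice \cite[Thm.~II.13]{ds}. For $N\le K$, all singular values of an $N\times K$ standard Gaussian matrix lie within $\sqrt N+u$ of $\sqrt K$ with probability at least $1-2e^{-u^2/2}$.

\begin{IEEEproof}[Proof of Lemma \ref{basic}]
The Kullback--Leibler (KL) divergence between Bernoulli laws with log-odds $u$ and $u+v$ is $\int_0^v(v-t)\Lambda'(u+t)\,dt$. It is at most $v^2/8$, and its integral over $u\in\R$ is $v^2/2$.

For the coefficients $\frac R2(1,\mathbf 0,\mathbf 0)$ and $\frac R2(1+\epsilon,\mathbf 0,\mathbf 0)$ with $0<\epsilon\le1$, the divergence per sample is at most $CR^2\epsilon^2\E[g^2\Lambda'(Rg/2)]\lesssim\epsilon^2\min(R^2,1/R)$. Le Cam's two-point method \cite[Ch.~2]{tsy} gives
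\[
\varepsilon^*\gtrsim R^2\min\{1,(R^{-2}+R)/n\}.
\]
This yields the term $R/n$. Since $R^{-2}+R\ge\max(1,1/R)$, it also yields the whole lemma when $k$ is bounded.

Now let $k$ be large and $0<\delta\le1$. By the Gilbert--Varshamov bound, $\{\pm\delta/\sqrt K\}^K$ contains at least $e^{K/8}$ points $\bw$ at mutual distance at least $\delta$. Let $P_\bw$ be the law \eqref{density} for $\bB=\frac R2(1,\bw,\mathbf 0)\in\cB$. By Fano's inequality, $\varepsilon^*\gtrsim R^2\delta^2$ as soon as some law $Q$ satisfies $n\max_\bw D_{KL}(P_\bw\|Q)\le K/32$.

The Bernoulli bounds, with $z$ integrated first, give $D_{KL}(P_\bw\|P_{\mathbf 0})\lesssim\delta^2\min(R^2,R)$. This yields the first two terms of $\Psi_0$. It also bounds the divergence by $C\delta$ when $\delta\le1/R$.

When $\delta>1/R$, let $Q$ have density $2\Lambda(z/\delta)$ with respect to $\gamma$. Under $P_\bw$ the density of $z$ is at most $\bbP(\eta\le z)$, where $\eta=\delta g+2\xi/R$. Hence
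\[
D_{KL}(P_\bw\|Q)\le\E\log(1+e^{-z/\delta})\le\E e^{-|z|/\delta}+\frac{\E z_-}\delta\le2\delta+\frac{\E\eta^2}\delta\lesssim\delta .
\]
So $\delta=c\min(1,k/n)$ is admissible in either case, which yields the term $k^2/n^2$.
\end{IEEEproof}

\medskip
\emph{A decomposition for Lemmas \ref{smooth} and \ref{hidden}.}
Let $f$ be a centered Gaussian density of variance at least one, so $f\le1/2$. Let $L$ be the distribution function of $a\xi+\rho g$, where $\rho\le a\le2c_*\tau$. Draw $\bw$ as in \eqref{prior} and write $t=z+\ip{\bx}{\bw}$. Given $\bw$, let $\Pi$ be a Poisson process of points $(z,\bx)$ with intensity $4nf(z)L(t)$. All intensities are relative to $dz\,\gamma(d\bx)$. For $f=\phi$, the process $\Pi$ is the $(z,\bx)$-part of $Q_{a,\rho}$. Define
\[
L_0(t)=(1-e^{-t/\tau})_+^9,\qquad L_1=L-L_0 .
\]
For $t\ge0$ we have $e^{-t/\tau}\le1-L_0(t)\le9e^{-t/\tau}$. Symmetry and a Chernoff bound give $\frac14e^{-t/a}\le L(-t)=1-L(t)\le\min\{\frac12,Ce^{-3t/(4a)}\}$. Treating $t\le\tau/4$ and $t>\tau/4$ separately, we obtain for small $c_*$
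\begin{align}
L_1(t)\ge\tfrac14e^{-t/\tau},\qquad L_1(-t)\ge\tfrac14e^{-t/a}\qquad(t\ge0). \label{L1}
\end{align}
By the symmetry of $L$, the integral $\int L_1=\int_0^\infty(1-L_0)=\tau\sum_{j=1}^91/j$ lies in $[2\tau,3\tau]$ and does not depend on $L$. For $1\le j\le4$, the derivative $L_0^{(j)}$ vanishes on $t\le0$, and $|L_0^{(j)}(t)|\lesssim\tau^{-j}e^{-t/\tau}(1-e^{-t/\tau})^{9-j}$ on $t>0$. Therefore
\begin{align}
\int_0^\infty\frac{(L_0^{(j)})^2}{L_0}+\int_0^\infty\frac{(L_0^{(j)})^2}{L_1}\lesssim\tau^{1-2j}. \label{L0}
\end{align}

Given $\bw$, let $\cD$ and $\cS$ be independent Poisson processes with intensities $\mu_\bw=4nf(z)L_0(t)$ and $2nL_1(t)$. Keep each point of $\cS$ with probability $2f(z)$ and add the kept points to $\cD$. The result has the law of $\Pi$, and this operation uses neither $\bw$ nor $L$.

By translation invariance in $z$, the process $\cS$ consists of $N$ points $(t_i-\ip{\bx_i}{\bw},\bx_i)$ with the following laws. The count $N$ is Poisson with mean $2n\int L_1\le0.06K$, the $\bx_i$ are standard Gaussian, and the $t_i$ have density $L_1/\int L_1$. These variables are independent of one another and of $(\bw,\cD)$.

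Let $\cE$ be the event that $N\le K/4$ and all $N$ singular values of the matrix with rows $\bx_i$ are at least $\sqrt K/4$. Then $\bbP(\cE^c)\lesssim e^{-cK}$. On $\cE$, the columns $\bv_i$ of the pseudoinverse of that matrix satisfy
\begin{align}
\ip{\bx_j}{\bv_i}=\one\{i=j\},\qquad \Bigl\|\sum_i u_i\bv_i\Bigr\|^2\le\frac{16}K\sum_iu_i^2\quad\text{for all real }u_i. \label{dual}
\end{align}
Let $\partial_i$ denote the derivative in $\bw$ along $\bv_i$. Let $\nu$ be the density of $\bw$, and put
\[
\ell=\exp\Bigl(4n-\int\mu_\bw\Bigr)\prod_{(z,\bx)\in\cD}L_0(z+\ip{\bx}{\bw}),\qquad W=\nu\ell .
\]
Then $\ell$ is the density of $\cD$ given $\bw$, relative to the Poisson law with intensity $4nf(z)$, and $W$ is the joint density of $(\bw,\cD)$. For fixed $\cD$, the function $W$ and its $\bw$-derivatives up to order four have Gaussian decay, and they all vanish wherever $W$ does. This justifies the integrations by parts below.

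\begin{lemma}\label{bessel}
Fix $N$ and $(\bx_i)$ in $\cE$. For $1\le q\le4$ and all real $u_1,\dots,u_N$,
\[
\E_{\bw,\cD}\Bigl(\sum_iu_i\frac{\partial_i^qW}{W}\Bigr)^2\lesssim\tau^{-2q}\sum_iu_i^2 .
\]
\end{lemma}

\begin{IEEEproof}
Fix $\bw$ first. For $1\le j\le4$ let $\varphi_{j,i}=\ip{\bx}{\bv_i}^jL_0^{(j)}(t)/(j!\,L_0(t))$. By \eqref{L0} and \eqref{dual},
\begin{align}
\norm{\varphi_{j,i}}_{L^2(\mu_\bw)}^2\lesssim n\tau^{1-2j}\norm{\bv_i}^{2j}\lesssim K^{1-j}\tau^{-2j}. \label{phi}
\end{align}
The same computation with $\sum_i u_i\bv_i$ in place of $\bv_i$ shows that the Gram matrix $\mathbf J$ of $(\varphi_{1,i})_i$ satisfies $\norm{\mathbf J}_\op\lesssim\tau^{-2}$.

For $\varphi\in L^2(\mu_\bw)$ put $X(\varphi)=e^{-\int\varphi\,d\mu_\bw}\prod_{\cD}(1+\varphi)$. The Poisson product formula gives $\E[X(\varphi)X(\psi)\,|\,\bw]=\exp\ip{\varphi}{\psi}$, with the inner product of $L^2(\mu_\bw)$. By Taylor expansion, $\partial_i^j\ell/(j!\,\ell)$ is the coefficient of $\alpha^j$ in $X(\sum_{h=1}^4\alpha^h\varphi_{h,i})$. Hence $\E[\partial_i^j\ell\,\partial_{i'}^j\ell/\ell^2\,|\,\bw]$ equals $(j!)^2$ times the coefficient of $\alpha^j\beta^j$ in
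\[
\exp\Bigl(\sum_{h,h'=1}^4\alpha^h\beta^{h'}\ip{\varphi_{h,i}}{\varphi_{h',i'}}\Bigr).
\]
Coefficients may be compared because, for $|\alpha|,|\beta|\le1$, the series are dominated by a multiple of the integrable variable $\prod_\cD(1+\sum_h|\varphi_{h,i}|)(1+\sum_h|\varphi_{h,i'}|)$.

This coefficient is a bounded linear combination of products of $l\le j$ inner products. By \eqref{phi}, each product is $O(K^{l-j}\tau^{-2j})$, and $l=j$ forces $h=h'=1$ in every factor. Thus
\[
\E\Bigl[\frac{\partial_i^j\ell\,\partial_{i'}^j\ell}{\ell^2}\,\Big|\,\bw\Bigr]=j!\,J_{ii'}^j+O(\tau^{-2j}/K).
\]
The operator norm is submultiplicative under entrywise products, and $N\le K$. So this $N\times N$ matrix has operator norm $O(\tau^{-2j})$, uniformly in $\bw$.

For the Gaussian density $\nu$ we have $\E[\partial_i^j\nu\,\partial_{i'}^j\nu/\nu^2]=j!\,(K\ip{\bv_i}{\bv_{i'}}/\tau^2)^j$. By \eqref{dual}, this matrix also has operator norm $O(\tau^{-2j})$. Finally, expand
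\[
\frac{\partial_i^qW}W=\sum_{j=0}^q\binom qj\frac{\partial_i^{q-j}\nu}\nu\,\frac{\partial_i^j\ell}\ell .
\]
The term $j=0$ is covered by the Gaussian bound. For $j\ge1$, conditioning on $\bw$ bounds the second moment of the corresponding sum by $C\tau^{-2j}\sum_iu_i^2\,\E(\partial_i^{q-j}\nu/\nu)^2\lesssim\tau^{-2q}\sum_iu_i^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{smooth}]
For $s\in[a^2,a'^2]$, let $L$ be the distribution function of $\sqrt s\,\xi+\rho_sg$. For \eqref{tv2} take $q=2$ and $\rho_s=0$. For \eqref{tv4} take $q=4$ and $\rho_s^2=\pi^2(a'^2-s)/3\le s$. The endpoints of this path give the two laws to be compared, and the decomposition applies along it with $f=\phi$.

The characteristic function of $\sqrt s\,\xi+\rho_sg$ is $e^{-\rho_s^2\omega^2/2}\prod_{j\ge1}(1+s\omega^2/j^2)^{-1}$. Its logarithmic derivative in $s$ is
\[
-\omega^2\sum_{j\ge1}\frac{j^{-2}}{1+s\omega^2/j^2}\quad(q=2),\qquad\qquad
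s\omega^4\sum_{j\ge1}\frac{j^{-4}}{1+s\omega^2/j^2}\quad(q=4).
\]
Consequently
\begin{align}
\partial_sL_1=\partial_sL=\theta M^{(q)},\qquad \theta=s^{q/2-1}\sum_{j\ge1}j^{-q}\lesssim a^{q-2}. \label{pde}
\end{align}
Here $M$ is the distribution function of $\sqrt s\,\xi+\rho_sg+\sqrt s\,\eta/J$, where $\eta$ has density $e^{-|x|}/2$, $\bbP(J=j)\propto j^{-q}$, and all variables are independent. A Chernoff bound gives $M(-t)=1-M(t)\lesssim e^{-3t/(4\sqrt s)}$ for $t\ge0$. With \eqref{L1}, this shows that $M_1=M-L_0$ satisfies
\begin{align}
\int M_1^2/L_1\lesssim\tau. \label{M1}
\end{align}

By data processing it suffices to compare the laws of $(\cD,\cS)$. The law of $(N,(\bx_i))$ does not depend on $s$, so we condition on a value in $\cE$, at a cost of $\bbP(\cE^c)$. The density of $(\cD,z_1,\dots,z_N)$ is then
\[
p_s=\int W\prod_{i=1}^N\frac{L_1(t_i)}{\int L_1}\,d\bw,\qquad t_i=z_i+\ip{\bx_i}{\bw}.
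\]
Only the numerators $L_1(t_i)$ depend on $s$. Differentiate using \eqref{pde}, and write $M^{(q)}=L_0^{(q)}+M_1^{(q)}$. By \eqref{dual}, $M_1^{(q)}(t_i)=\partial_i^q[M_1(t_i)]$, and $\partial_i$ annihilates $L_1(t_j)$ for $j\ne i$. Integrating by parts $q$ times gives
\[
\partial_sp_s=\theta\int T\,W\prod_{i}\frac{L_1(t_i)}{\int L_1}\,d\bw,\qquad
T=\sum_i\frac{L_0^{(q)}}{L_1}(t_i)+\sum_i\frac{M_1}{L_1}(t_i)\,\frac{\partial_i^qW}W .
\]
The terms of the first sum are independent, and they are centered because $\int L_0^{(q)}=0$. By \eqref{L0}, this sum has second moment $O(N\tau^{-2q})$. The $t_i$ are independent of $(\bw,\cD)$, so Lemma \ref{bessel} and \eqref{M1} give the same bound for the second sum. Hence $\int|\partial_sp_s|\le\theta\,\E|T|\lesssim a^{q-2}\sqrt K\tau^{-q}$. Integrating over $s$, which ranges over an interval of length $\epsilon a^2$, proves both claims.
\end{IEEEproof}

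\begin{IEEEproof}[Proof of Lemma \ref{hidden}]
We use two dimension-free inequalities for a function $F\ge0$. The Gaussian logarithmic Sobolev inequality \cite{gross} states that $\int F\log F\,d\gamma\le\frac12\int F\norm{\nabla\log F}^2d\gamma$ if $\int F\,d\gamma=1$. Hypercontractivity \cite{nelson} gives $\E[F(\bg)F(\bg')]\le\norm F_{L^{1+|\omega|}(\gamma)}^2$ for jointly Gaussian standard vectors $\bg,\bg'$ with cross-covariance $\omega\mathbf I$.

Write $P=P_{a,\rho}$ and $Q=Q_{a,\rho}$. Given the points $(z_j,\bx_j)$, define
\[
Z(\tilde\bz)=\E_\bw\prod_j2\Lambda\Bigl(\frac{\tilde z_j+\ip{\bx_j}\bw}a\Bigr),\qquad
F(\bg)=\frac{Z(\bz+\rho\bg)}{\int Z(\bz+\rho\bg')\,\gamma(d\bg')}.
\]
Put $g_j=\ip{\bY_j}\bH$. By \eqref{density}, $dP/dQ=\E_\bH F(\bg)$. Under $P$, jointly with $\bH$, the conditional density of $\bg$ given the $(z_j,\bx_j)$ is $F$ relative to $\gamma$.

\emph{Step 1: the data carry little information about $\bg$.} Under $P$, the points $(z_j+\rho g_j,\bx_j)$ form the process $\Pi$ of the decomposition, with $L=\Lambda(\cdot/a)$ and $f$ the $\cN(0,1+\rho^2)$ density. The $j$th partial derivative of $\log Z$ at these points is $\E[(L'/L)(t_j)\,|\,\Pi]$. The logarithmic Sobolev inequality therefore gives
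\begin{align}
I:=\E_P\log F(\bg)\le\frac{\rho^2}2\,\E\sum_{j}\E\bigl[(L'/L)(t_j)\,\big|\,\Pi\bigr]^2 . \label{lsi}
\end{align}
Give each point of $\cD$ the mark $\psi=(L_0'/L_0)(t)$, and each point of $\cS$ the mark $\psi=(L_1'/L_1)(t)$. Given $(\Pi,\bw)$, a point of $\Pi$ comes from $\cD$ with probability $(L_0/L)(t)$, so its mark has conditional mean $(L'/L)(t)$. Let $\cG$ be generated by $\cD$, $\cS$ and the thinning decisions. By Jensen's inequality, the expected sum in \eqref{lsi} is at most $\E\sum_{\cD\cup\cS}\E[\psi\,|\,\cG]^2$. We bound this in three parts.

The points of $\cD$ contribute at most $2n\int_0^\infty L_0'^2/L_0\lesssim K/\tau^2$.

On $\cE$, the posterior density of $\bw$ given $\cG$ is proportional to $W\prod_iL_1(t_i)$. One integration by parts gives $\E[\psi_i|\cG]=-\E[\partial_iW/W\,|\,\cG]$ for the $i$th point of $\cS$. By Lemma \ref{bessel}, these points contribute $O(K/\tau^2)$.

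For $\cE^c$, note that $L'(t)\le e^{-|t|/a}/a$. With \eqref{L1} and \eqref{L0}, this gives $\int L_1'^2/L_1\lesssim1/a$. So on $\cE^c$ the points of $\cS$ contribute at most $C\,\E[N\one_{\cE^c}]/(a\tau)\lesssim K^2e^{-cK}/\tau^2$, since $a\ge\tau/K$.

Altogether, $I\lesssim K\rho^2/\tau^2$.

\emph{Step 2: a truncated second moment.} Let $T_0=100(I+1)$ and $\widetilde F=F\one\{F\le e^{T_0}\}$. Since $\E_P(\log F)_-\le1/e$, Markov's inequality gives
\[
\E_Q\E_\bH(F-\widetilde F)(\bg)=\bbP_P(\log F(\bg)>T_0)\le0.01 .
\]
Let $\bH'$ be an independent copy of $\bH$ and $\omega=\ip\bH{\bH'}$. Under $Q$, the corresponding vectors $\bg,\bg'$ have cross-covariance $\omega\mathbf I$. We have $\int\widetilde F^{1+|\omega|}d\gamma\le e^{T_0|\omega|}$, so hypercontractivity gives $\E_Q(\E_\bH\widetilde F(\bg))^2\le\E e^{2T_0|\omega|}$. By the Cauchy--Schwarz inequality,
\[
2\,\TV(P,Q)\le0.01+\bigl(\E e^{2T_0|\omega|}-1+0.02\bigr)^{1/2}.
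\]
The variable $\omega$ is the product of two independent inner products of uniform unit vectors. Hence $\E\omega^{2j}\le((2j-1)!!)^2/p'^j$, and so $\E|\omega|^j\le2^jj!/p'^{j/2}$. By Step 1 and the hypothesis, $T_0\le Cc_*\sqrt{p'}$. For small $c_*$ it follows that $\E e^{2T_0|\omega|}\le(1-4T_0/\sqrt{p'})^{-1}\le1.1$, and thus $\TV(P,Q)\le1/4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{direction}]
By \eqref{density}, $t=\ip\bA\bU$ has density $2\phi(t)\Lambda(bt)\le\min(1,e^{bt})$, and $\bA-t\bU$ is an independent standard Gaussian on $\bU^\perp$. Also $\E t=\E[g\tanh(bg/2)]\asymp\min(b,1)$. Since $\E|\ip\bA\bV|$ is the same for all unit $\bV$,
\begin{align}
\E\bigl[\ip\bA\bV_--t_-\bigr]=\tfrac14\norm{\bV-\bU}^2\,\E t . \label{excess}
\end{align}
Fix $\delta\in[\delta_0,2]$, and let $\mathcal V$ be the set of feasible $\bV$ with $\delta<\norm{\bV-\bU}\le2\delta$. If $b\ge1$ and $\delta\le1/2$, put $\chi=\one\{t\le C_0\delta\}$ for a large constant $C_0$. Otherwise put $\chi=1$. Define
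\[
D_\bV(\bA)=\chi\cdot(\ip\bA\bV_--t_-).
\]
When $\chi=0$ we have $t_-=0$, so the discarded terms are nonnegative. Hence $\sum_iD_{\hU}(\bA_i)\le0$.

In the truncated case, every $\bV\in\mathcal V$ has $\ip\bU\bV\ge1/2$. The discarded mean is then at most
\[
\int_{C_0\delta}^\infty\E(2\delta g-t/2)_+\,dt=\delta^2\int_{C_0}^\infty\E(2g-t/2)_+\,dt .
\]
For large $C_0$, \eqref{excess} therefore gives $\E D_\bV\gtrsim\min(b,1)\delta^2$ on $\mathcal V$, in both cases. So $\hU\in\mathcal V$ implies
\[
S:=\sup_{\bV\in\mathcal V}\Bigl|\sum_i\bigl(D_\bV(\bA_i)-\E D_\bV\bigr)\Bigr|\gtrsim n\min(b,1)\delta^2 .
\]

Given $t$, the quantity $D_\bV$ is a $1$-Lipschitz function of $\chi\ip\bA{\bV-\bU}$ that vanishes at zero. Symmetrization and contraction \cite[Lemma 6.3, Thm.~4.12]{lt} give, with independent random signs $\epsilon_i$,
\[
\norm S_{L^{20}}\lesssim\Bigl\|\sup_{\bV\in\mathcal V}\Bigl|\Bigl\langle\sum_i\epsilon_i\chi_i\bA_i,\bV-\bU\Bigr\rangle\Bigr|\Bigr\|_{L^{20}}.
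\]
Given the $t_i$ and $\epsilon_i$, the sum is distributed as $(\sum_i\epsilon_i\chi_it_i)\bU+(\sum_i\chi_i)^{1/2}(\bG-\ip\bG\bU\bU)$, with $\bG$ standard Gaussian. Since $\bV-\bU$ has rank at most $2r$, we have $|\ip\bG{\bV-\bU}|\le2\delta\sqrt{2r}\norm\bG_\op$. The singular value bound and Khintchine's inequality yield
\[
\norm S_{L^{20}}\lesssim\delta\sqrt k\,\Bigl\|\sum_i\chi_i(1+t_i^2)\Bigr\|_{L^{10}}^{1/2}.
\]
Put $\pi_0=\min(1,\delta+1/b)$, so that $n\pi_0\ge1$. The density bound gives $\E[\chi(1+t^2)^j]\lesssim\pi_0$ for $j\le10$. Expanding the tenth power, we get $\norm S_{L^{20}}\lesssim\delta\sqrt{kn\pi_0}$. By Markov's inequality,
\[
\bbP(\hU\in\mathcal V)\lesssim\Bigl(\frac{\sqrt{k\pi_0/n}}{\min(b,1)\,\delta}\Bigr)^{20}\lesssim(\delta_0/\delta)^{10}.
\]
Summing over $\delta=\delta_0,2\delta_0,4\delta_0,\dots$ gives the moment bounds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{normest}]
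In Steps 1--4 we condition on $\hU$. Put
\[
s=b^{-2},\qquad\kappa=\ip\bU\hU=1-\vartheta^2/2,\qquad\Delta=\vartheta+1/b,\qquad z=\ip\bA\hU .
\]

\emph{Step 1: identities.} Let $\alpha=\sqrt{2\pi}\,\E z_-$ and $\beta=\sqrt{2\pi}\,\E z_-^3$. Let $\hat\alpha,\hat\beta$ be their empirical versions on the new sample, and let $\zeta(s)=\E e^{-s\xi^2/2}$. With $t$ as in the previous proof, $z$ is distributed as $\kappa t+\sqrt{1-\kappa^2}\,g$. So the monic Hermite polynomials $H_j$, $j\ge1$, satisfy
\[
\E H_j(z)=\kappa^j\,\E H_j(t)=2\kappa^j\,\E[H_j(g)\one\{g>\xi/b\}]=2\kappa^j\,\E[(H_{j-1}\phi)(\xi/b)].
\]
Moreover, $|z|$ is distributed as $|g|$. Taking $j=1$ and $j=3$ gives
\begin{align}
1-\alpha=\kappa\,\zeta(s),\qquad 1-3\alpha+\beta=\kappa^3\bigl(\zeta(s)+2s\zeta'(s)\bigr). \label{herm}
\end{align}
The unknown $\kappa$ can be eliminated exactly:
\begin{align}
\frac{\beta-3\alpha^2+\alpha^3}{(1-\alpha)^3}=G(s):=\frac{\zeta(s)+2s\zeta'(s)}{\zeta(s)^3}-1 . \label{G}
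\end{align}
Both $\zeta$ and $G$ are smooth on $[0,\infty)$. From $\E\xi^2=\pi^2/3$ and $\E\xi^4=7\pi^4/15$ we get $G(s)=\pi^4s^2/30+O(s^3)$. Fix a universal $b_0\ge1$ such that, on $[0,b_0^{-2}]$,
\begin{align}
\zeta\ge7/8,\qquad(\zeta^2)'\le-c,\qquad G'(s)\ge cs. \label{mono}
\end{align}
In Steps 2--4 we assume $b\ge b_0$ and $\vartheta\le1/2$. Then $\kappa\ge7/8$, $\alpha\le1/4$ and $1/n\le\Delta\le2$.

\emph{Step 2: moments.} Write $\bU=\kappa\hU+\bU'$, where $\bU'\perp\hU$ and $\norm{\bU'}\le\vartheta$. The density \eqref{density} equals $2\bbP(\eta\le\kappa z\,|\,\bA)$ with $\eta=\xi/b-\ip{\bU'}\bA$. Under $\gamma$, the variable $z$ is independent of $(\eta,\bA-z\hU)$. Also $\eta\le\kappa z<0$ forces $|z|\le2|\eta|$. Integrating over $z$ first gives
\begin{align}
\E z_-^j\lesssim\Delta^{j+1}\quad(1\le j\le6),\qquad \E\bigl[\one\{z<0\}\ip\bA\bV^2\bigr]\lesssim\Delta\norm\bV^2\quad\text{for all }\bV. \label{mom}
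\end{align}

\emph{Step 3: the cumulant estimator.} Let $\widehat G$ be the left side of \eqref{G} evaluated at $(\min(\hat\alpha,1/2),\hat\beta)$. Let $\hat s_1$ minimize $|G(\cdot)-\widehat G|$ over $[0,b_0^{-2}]$. Since $\alpha+\beta\lesssim\Delta^2$, the mean value theorem gives
\[
|\widehat G-G(s)|\lesssim|\hat\beta-\beta|+\Delta^2|\hat\alpha-\alpha|+|\hat\alpha-\alpha|^2 .
\]
By \eqref{mom}, $\E(\hat\beta-\beta)^2\lesssim\Delta^7/n$ and $\E(\hat\alpha-\alpha)^2\lesssim\Delta^3/n$. Likewise $\E(\hat\alpha-\alpha)^4\lesssim\Delta^6/n^2+\Delta^5/n^3\lesssim\Delta^7/n$. By \eqref{mono}, $|G(\hat s_1)-G(s)|\gtrsim s|\hat s_1-s|$. Hence
\begin{align}
\E(\hat s_1/s-1)^2\lesssim b^8\Delta^7/n . \label{s1}
\end{align}

\emph{Step 4: the U-statistic estimator.} Let $\bW=\hU+\sqrt{2\pi}\,\one\{z<0\}\bA$. The function $\mathrm{sign}(z)\bA=\bA-2\cdot\one\{z<0\}\bA$ is even, so its mean is $\sqrt{2/\pi}\,\hU$. It follows that $\E\bW=\sqrt{\pi/2}\,\E\bA=\zeta(s)\bU$. By \eqref{mom}, the covariance $\Sigma$ of $\bW$ satisfies $\norm\Sigma_\op\lesssim\Delta$. For an orthogonal projection $P$ on $\R^{m_1\times m_2}$ with $P\hU=\hU$, put
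\[
T_P=\binom n2^{-1}\sum_{i<j}\ip{P\bW_i}{P\bW_j},\qquad\text{so that}\qquad \E T_P=\zeta(s)^2\norm{P\bU}^2\in[\tfrac12,1].
\]
Since $P\bU=\kappa\hU+P\bU'$, \eqref{mom} gives $\mathrm{Var}\ip\bW{P\bU}\lesssim\E z_-^2+\vartheta^2\Delta\lesssim\Delta^3$. Hoeffding's decomposition then gives
\[
\mathrm{Var}\,T_P\le\frac4n\mathrm{Var}\ip\bW{P\bU}+\frac{2\norm{P\Sigma P}^2}{n(n-1)}\lesssim\frac{\Delta^3}n+\frac{\mathrm{rank}(P)\,\Delta^2}{n^2}.
\]
If $r\ge2$, we estimate $\zeta(s)^2$ by $T_P$ with $P$ the identity, which has rank $p$.

If $r=1$, write $\hU=\mathbf u_1\mathbf u_2^T$ with unit vectors $\mathbf u_1,\mathbf u_2$. Let $P_1\bA=\mathbf u_1\mathbf u_1^T\bA$ and $P_2\bA=\bA\mathbf u_2\mathbf u_2^T$. The projections $P_1$, $P_2$ and $P_1P_2$ have rank at most $p$. As $\bU$ has rank one, $\norm{P_1\bU}\norm{P_2\bU}=\norm{P_1P_2\bU}$. We estimate $\zeta(s)^2$ by $T_{P_1}T_{P_2}/T_{P_1P_2}$, after clipping each statistic to $[\frac12,1]$, where this ratio is Lipschitz.

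In either case, let $\hat s_2\in[0,b_0^{-2}]$ make $\zeta(\hat s_2)^2$ closest to the estimate. By \eqref{mono},
\begin{align}
\E(\hat s_2/s-1)^2\lesssim b^4\bigl(\Delta^3/n+p\Delta^2/n^2\bigr). \label{s2}
\end{align}

\emph{Step 5: large norms.} Put $\hat s=\hat s_1$ if $\lambda^4\le p/k$, and $\hat s=\hat s_2$ otherwise. Let $\check b=\min(R,\hat s^{-1/2})$. Then $|\check b-b|\lesssim R\min\{1,|\hat s/s-1|\}$.

Suppose $b\ge b_0$. Lemma \ref{direction} gives $\E\Delta^j\lesssim(1/b+k/n)^j$ for $j\le7$, and $\bbP(\vartheta>1/2)\le16\,\E\vartheta^4\lesssim k^2/n^2$. After averaging over $\hU$, the right sides of \eqref{s1} and \eqref{s2} are at most constant multiples of
\[
\frac Rn+\frac{\lambda^8}k\qquad\text{and}\qquad\frac Rn+\frac{\lambda^4}k+\frac{p(\lambda^2+\lambda^4)}{k^2}.
\]
The second is used only when $\lambda^4>p/k\ge1/2$, and it is then $O(R/n+p\lambda^4/k^2)$. Therefore
\begin{align}
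\E(\check b-b)^2\lesssim R^2(\Psi_0+\Psi_1)\qquad\text{for }b\ge b_0. \label{large}
\end{align}

\emph{Step 6: all norms.} The function $h(b)=\zeta(b^{-2})=\sqrt{\pi/2}\,\E[g\tanh(bg/2)]$ has a positive continuous derivative on $[0,\infty)$, and $h(b)\asymp\min(b,1)$. Let $\tilde b\in[0,3b_0]$ make $h(\tilde b)$ closest to $1-\hat\alpha$. Define $\hat b=\tilde b$ if $\tilde b\le2b_0$, and $\hat b=\check b$ otherwise.

For every $b$ and $\hU$ we have $\E(\hat\alpha-\alpha)^2\lesssim1/n$. By \eqref{herm},
\[
|\tilde b-\min(b,3b_0)|\lesssim|\hat\alpha-\alpha|+\min(b,1)\vartheta^2 .
\]
On $\{\tilde b\le2b_0\}$ we have $|\tilde b-b|\le\max(1,b)\,|\tilde b-\min(b,3b_0)|$. Since $\vartheta\le2$, this event contributes at most $C(1+R^2)/n+Cb^2\E\vartheta^2\lesssim R^2\Psi_0$ to the MSE.

On $\{\tilde b>2b_0\}$, use \eqref{large} if $b\ge b_0$. If $b<b_0$, the event requires $|\hat\alpha-\alpha|\ge h(2b_0)-h(b_0)$, which has probability $O(1/n)$. It then contributes at most $CR^2/n\lesssim R^2\Psi_0$.
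\end{IEEEproof}

\end{document}
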